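\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Definition}{Definition}
\renewcommand{\qed}{\hfill{\ \ \rule{2mm}{2mm}} \vspace{0.2in}}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp Thresholds for Data Redundancy with Higher Order Multicollinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how far Ganesan's bounds on nonredundant feature sets extend when conflicts are caused by groups of features. Pairs among $m$ features are collinear independently with a fixed probability $p$, and an adversary then lets each group of at most $r$ features exclude up to $\tau$ others. For every $r$, we find the worst case size of the largest admissible feature set up to an additive $O(\log\log m)$. For unrestricted $r$, with $\beta=(2-p)/(1-p)$, we prove that $k$ features can be retained once $m/\tau\geq(1+o(1))(\beta-1)k\beta^{k-2}$, and that this threshold is sharp \emph{if and only if $\beta$ is a prime power}. The lower bound rests on an auxiliary result about transversals of large sets.

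\vspace{0.1in}\noindent\textbf{Key words:} Data Redundancy, Multicollinearity, Random Graphs, Set Mappings, Projective Spaces.

\vspace{0.1in}\noindent\textbf{AMS Subject Classification:} Primary: 05C80, 05D40.
\end{abstract}

\section{Introduction}\label{intro}
One aim of feature selection is to keep many variables, none of which can be predicted from the others. Ganesan~\cite{gan} modelled this task by joining collinear features in the random graph $G(m,p)$ and letting each feature conflict with about $\tau$ further features, in a way that may depend on the graph. With $b=1/(1-p)$, he showed that the largest set avoiding both obstructions has size roughly between $\log_b(m/\tau)$ and $2\log_b m$. These conflicts involve two features at a time. In general, however, a feature may be predicted well by a group and poorly by each of its members. The constrained sets introduced in~\cite{gan} allow for this possibility, and so it is natural to ask what becomes of the bounds.

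Two special cases have been studied under other names. Pairwise conflicts amount to adding a graph of bounded degree to $G(m,p)$. By the resilience estimates of Sudakov and Vu~\cite{sv} and of Alon and Sudakov~\cite{as}, this changes the independence number by $O(1)$ when $p$ is fixed and $\tau\leq m^{1-\Omega(1)}$. Group conflicts without a graph are the set mappings of Erd\H{o}s and Hajnal~\cite{eh}; see~\cite{spe,cfs,gjs} for groups of a fixed size. For groups of all sizes and $\tau=1$, Erd\H{o}s and Spencer~\cite{es} showed that the answer without a graph is $\log_2m+O(\log\log m)$.

In this paper, we treat the random graph and group conflicts together. We show that the answer passes through three regimes as the permitted group size grows, and we locate the point where the lower bound of~\cite{gan} ceases to hold. For groups of all sizes, we prove a lower bound valid for every $p$ and determine exactly when it is best possible. This depends on the arithmetic of $p$: the bound is sharp for $p=\frac12,\frac23,\frac34,\frac56$ but not for $p=\frac45$. For $p=\frac12$ and $\tau=1$, the number of features that can be guaranteed is, with high probability,
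\begin{equation}\label{half}
\left\lfloor\log_3\left(\frac{9m}{2\log_3m}\right)+o(1)\right\rfloor .
\end{equation}

Section~\ref{sec_ord} describes the model and treats conflicts of a given order. Section~\ref{sec_all} contains the sharp threshold and ends with the Lemma on transversals that is used in its proof.

\section{Conflicts of a Given Order}\label{sec_ord}
Fix constants $0<p<1$ and $0<\delta<1$, let $\tau=\tau(m)$ be an integer with $1\leq\tau\leq m^{\delta}$, and put
\[q:=1-p,\qquad b:=\frac1q,\qquad\beta:=1+b,\qquad L:=\log_bm.\]
Let $G$ be the random graph on the feature set $V=\{1,\ldots,m\}$ whose edges are present independently with probability $p$. A set is \emph{stable} if it spans no edge. We write $f(S)$ for the set of vertices outside $S$ with no neighbour in $S$. Inequalities are asserted for large $m$, and ``with high probability'' (w.h.p.) means with probability tending to one.

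\begin{Definition}
A \emph{conflict map of order $r$} assigns to each nonempty $S\subseteq V$ with $\#S\leq r$ a set ${\cal T}(S)\subseteq V\setminus S$ of size at most $\tau$. A \emph{violation} is a stable set of the form $S\cup\{y\}$ with $y\in{\cal T}(S)$. A set is \emph{nice} if it is stable and contains no violation.
\end{Definition}

We think of ${\cal T}(S)$ as the features made redundant by the group $S$. Symmetric maps of order one give the model of~\cite{gan}, with a deterministic bound on the size of the conflict sets.

Let $N_m(r)$ be the largest $k$ such that \emph{every} conflict map of order $r$ admits a nice set of size $k$. In particular, the map may depend on $G$. Define
\[\Lambda(k):=\sum_{j=0}^{r}\binom kjb^j,\qquad k_1:=\max\left\{k:\Lambda(k)\leq\frac m\tau\right\},\qquad k_2:=\alpha-\min(r,L),\]
where $\alpha:=2L-2\log_bL$ is w.h.p.\ within $O(1)$ of the independence number of $G$.

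\begin{Theorem}\label{thm_ord}
There is a constant $C=C(p,\delta)$ such that for every $r=r(m)\geq1$, w.h.p.
\[\min(k_1-C\log\log m,\;k_2-C)\leq N_m(r)\leq\min(k_1+C\log\log m,\;k_2+C).\]
\end{Theorem}

For example, take $p=\frac12$, $\tau=1$ and $r\sim\rho\log_2m$, and let $H$ be the binary entropy function. Then $N_m(r)\sim\psi\log_2m$, where
\[
\begin{array}{ll}
\psi=2-\rho&\text{ for }\rho\leq0.173\ldots,\\[2pt]
\psi H(\rho/\psi)+\rho=1&\text{ for }0.173\ldots\leq\rho\leq0.420\ldots,\\[2pt]
\psi=1/\log_23&\text{ for }\rho\geq0.420\ldots.
\end{array}
\]
In the first regime, conflicts of order $r$ cost $r+O(1)$ features. The lower bound of~\cite{gan} corresponds to $\psi=1$. It survives up to $\rho=0.227\ldots$ and fails beyond that point.

We do not use Lemma~2 of~\cite{gan}, whose proof tests an element only against its predecessors. That suffices for symmetric pairwise conflicts, but the statement fails for general constraints. Indeed, let all elements of $V$ be good, and let a pair $S$ exclude $x\notin S$ when the rank of $x$ in $S\cup\{x\}$ is congruent modulo $3$ to the sum of this triple. Each pair excludes only $m/3+O(1)$ elements, yet every triple has an excluded element.

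We need two standard estimates for a sum $X$ of independent Bernoulli variables. For $y>0$ and $0<\gamma\leq\frac12$,
\begin{equation}\label{conc}
\mathbb P(X\geq2\mathbb EX+y)\leq e^{-y},\qquad\mathbb P(|X-\mathbb EX|\geq\gamma\mathbb EX)\leq2e^{-\gamma^2\mathbb EX/4}.
\end{equation}
The first follows from $\mathbb Ee^X\leq e^{(e-1)\mathbb EX}$, and for the second see Appendix~A of~\cite{alon}. Define $c_0>0$ by $\log_\beta m=(1-2c_0)L$. If $j\leq(1-c_0)L$, then $mq^j\geq m^{c_0}$. So by~(\ref{conc}) and a union bound, w.h.p.
\begin{equation}\label{nbhd}
\left|\frac{\#f(S)}{mq^{\#S}}-1\right|\leq\frac1{L^2}\quad\text{ for all $S$ with }\#S\leq(1-c_0)L.
\end{equation}

\emph{Proof of Theorem~\ref{thm_ord}}: We first collect some properties of $\Lambda$. From $\beta^{\min(r,k)}\leq\Lambda(k)\leq\beta^k$ we get
\begin{equation}\label{kone}
k_1\geq\lfloor\log_\beta(m/\tau)\rfloor\quad\text{ and }\quad\min(r,k_1)\leq(1-2c_0)L.
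\end{equation}
Suppose that $k\leq4L$ and $\Lambda(k)\geq m^{(1-\delta)/2}$. For a small constant $\gamma>0$, the terms of $\Lambda(k)$ with $j\leq\gamma L$ add up to at most $(4eb/\gamma)^{\gamma L}\leq\Lambda(k)/2$. When $k$ increases by one, every other term grows by a factor of at least $1+\frac j{k+1}\geq1+\frac\gamma5$. Thus $\Lambda(k+1)\geq(1+\frac\gamma{10})\Lambda(k)$. Consequently there is a positive integer $d=O(\log\log m)$ such that
\begin{align}
\Lambda(k_1+d)&\geq\frac m\tau(\log m)^6&&\text{if }k_1\leq3L,\label{lam_up}\\
\Lambda(k)&\leq\frac m\tau(\log m)^{-6}&&\text{if }k\leq\min(k_1-d,2L).\label{lam_low}
\end{align}

\emph{Upper bound.} We show that $N_m(r)\leq k_1+d$ if $k_1\leq3L$, and that $N_m(r)\leq k_2+O(1)$ if $r\leq(1-c_0)L$. This is enough: by~(\ref{kone}), if one of these two conditions fails, then the other holds and gives the smaller bound.

Suppose $k_1\leq3L$, put $k=k_1+d+1$ and assume~(\ref{nbhd}). For $1\leq\#S\leq\min(r,k-1)$, let ${\cal T}(S)$ consist of $\tau$ independent uniform samples from $f(S)$. By~(\ref{kone}), the estimate~(\ref{nbhd}) applies to all these sets. If $D$ is a stable $k$-set and $y\in D$, then $y\in f(S)$ for every $S\subseteq D\setminus\{y\}$. So $D$ is nice with probability at most
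\[\exp\left(-\frac{\tau(\Lambda(k-1)-1)}{2m}\right)<m^{-k},\]
by~(\ref{lam_up}). Hence some map has no nice $k$-set.

Now suppose $r\leq(1-c_0)L$, and put $k=\lceil k_2\rceil+C_1$ for a large integer constant $C_1$. Let $j=r$ if $r\geq6$ and $j=0$ otherwise, so that $n:=k-j\geq c_0L$. A \emph{petal} of a $j$-set $S$ is a stable $n$-subset of $f(S)$. Since $q^{\alpha/2}=L/m$, the expected number of petals of $S$ is at most
\[\left(\frac{em}{n}\,q^{(k+j-1)/2}\right)^n\leq\left(\frac e{c_0}\,q^{(C_1-6)/2}\right)^n\leq2^{-n}.\]
If $j=0$, then w.h.p.\ there is no stable $k$-set at all. If $j=r$, we use the disjointness argument of~\cite{et}. Disjoint sets are petals independently, so $S$ has $k^2$ disjoint petals with probability at most $1/(k^2)!=o(m^{-r})$. Therefore w.h.p., for every $r$-set $S$, the union of a maximal family of disjoint petals has at most $k^3$ vertices. This union meets every petal of $S$. If it is nonempty, let ${\cal T}(S)$ be one uniformly chosen vertex from it, independently for each $S$. A stable $k$-set is then nice with probability at most
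\[\exp\left(-\binom krk^{-3}\right)\leq\exp\left(-\binom k6k^{-3}\right)<m^{-k},\]
and again some map has no nice $k$-set.

\emph{Lower bound.} We extend to larger sets the truncation used for pairs in~\cite{ksvw,as}. Put $k=\lfloor\min(k_1-d,k_2-C_2)\rfloor$ for a large constant $C_2$, and let $t$ range over $0\leq t\leq\min(r+1,k)$. Since $b^{t-1}\leq\Lambda(k)\leq m$, we have $t-1\leq\min(r,L)$. Together with~(\ref{lam_low}), this gives
\begin{equation}\label{range}
k+t-1\leq\alpha-C_2\quad\text{ and }\quad\sum_t\binom ktb^t\leq1+bk\Lambda(k)=O\left(\frac m{(\log m)^5}\right).
\end{equation}

Let $I_t$ be the number of stable $t$-sets, and let $Y_T$ be the number of stable $k$-sets containing a given $t$-set $T$. Conditionally on $T$ being stable, $Y_T$ has mean
\[\mu_t=\binom{m-t}{k-t}q^{\binom k2-\binom t2},\]
and we write its conditional variance as $v_t\mu_t^2$. Note that $v_k=0$ and
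\begin{equation}\label{means}
\mu_t\,\mathbb EI_t=\binom kt\mu_0,\qquad\frac{\mu_t}{\mu_{t-1}}\leq\frac{kb^{t-1}}m\quad(t\geq1).
\end{equation}
For $n:=k-t\geq1$, we sort pairs of $k$-sets containing $T$ by the size $i$ of their overlap outside $T$ and obtain
\[v_t\leq\sum_{i=1}^n\binom ni\left(\frac n{m-t}\right)^ib^{it+\binom i2}\leq\sum_{i=1}^na_i^i,\qquad a_i:=\frac{2en^2}{im}\,b^{t+(i-1)/2}.\]
By~(\ref{range}), we have $a_1=o(1)$ and, for $C_2$ large,
\[w_n:=\frac{ek}n\,a_n=\frac{2e^2k}m\,b^{(k+t-1)/2}\leq\min\left(\frac12,\;\frac{b^{n/2}}{\log m}\right).\]
In particular $a_n\leq1$. As $\log a_i$ is convex in $i$, for $1\leq i<n$ we get $i\log a_i\leq\frac{i(n-i)}{n-1}\log a_1\leq\log a_1$. Using also $\binom kt\leq(ek/n)^n$, we conclude that
\begin{equation}\label{var}
\sum_t\binom ktv_t\leq\frac{2ek^3}m\sum_t\binom ktb^t+\sum_nw_n^n=o(1).
\end{equation}
The term $t=0$ and Chebyshev's inequality show that $I_k\geq\mu_0/2$ w.h.p.

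Any conflict map has at most $\tau I_{t-1}$ violations of size $t$. Also, $Y_T\leq2\mu_t+2(Y_T-\mu_t)^2/\mu_t$ always holds. So for every conflict map, the number of stable $k$-sets that are not nice is at most
\[R:=\sum_{t\geq2}\left(2\tau I_{t-1}\mu_t+\frac2{\mu_t}\sum_{T\text{ stable},\;\#T=t}(Y_T-\mu_t)^2\right),\]
which depends only on $G$. By~(\ref{means}), (\ref{lam_low}) and~(\ref{var}),
\[\mathbb ER\leq2\mu_0\left(\frac{\tau k\Lambda(k)}m+\sum_t\binom ktv_t\right)=o(\mu_0).\]
Thus $R<I_k$ w.h.p., and then every conflict map has a nice $k$-set.~$\qed$

\section{Conflicts of All Orders}\label{sec_all}
We now let groups of every size create conflicts and write $N_m:=N_m(m)$. Theorem~\ref{thm_ord} gives $N_m=\log_\beta(m/\tau)+O(\log\log m)$. Our main result sharpens this in terms of the numbers
\[M_k:=(\beta-1)\,k\,\beta^{k-2}.\]

\begin{Theorem}\label{thm_all}
Let $\epsilon>0$ be a constant and let $k=k(m)$ be a positive integer.\\
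$(a)$ If $m/\tau\geq(1+\epsilon)M_k$, then $N_m\geq k$ w.h.p.\\
$(b)$ If $\beta$ is a prime power and $m/\tau\leq(1-\epsilon)M_k$, then $N_m<k$ w.h.p.\\
$(c)$ If $\beta$ is not a prime power, then there is a constant $\epsilon_0=\epsilon_0(p)>0$ such that $m/\tau\geq(1-\epsilon_0)M_k$ already implies $N_m\geq k$ w.h.p.
\end{Theorem}

When $\beta$ is a prime power, parts $(a)$ and $(b)$ say that w.h.p.
\[N_m=\left\lfloor\log_\beta\frac m\tau-\log_\beta\log_\beta\frac m\tau+\log_\beta\frac{\beta^2}{\beta-1}+o(1)\right\rfloor.\]
This is a single value unless the expression is within $o(1)$ of an integer, and the case $\beta=3$, $\tau=1$ is~(\ref{half}). For all other $\beta$, including every noninteger, part $(c)$ shows that this formula is false. We do not determine the exact threshold in that case. The maps constructed below are extremal in the combinatorial model, and we do not claim that they come from an actual covariance matrix.

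The construction for $(b)$ rests on a coincidence. Over a field with $\beta$ elements, $s$ vectors have $b^s$ linear combinations with all coefficients nonzero, while a vertex has no neighbour in a given $s$-set with probability $b^{-s}$. The two factors cancel, so a set of any size has few extensions, on average, to a stable minimal linear dependency. We forbid long dependencies one by one, and we detect short ones at random from larger sets.

\vspace{0.1in}
\emph{Proof of Theorem~\ref{thm_all}}: Write $\theta:=1-1/\beta$, so that $M_k=\theta k\beta^{k-1}$ and $q\theta=1-\theta$. We may take $k$ to be the least integer satisfying the hypothesis in $(b)$, and the largest one in $(a)$ and $(c)$. Then $k=\Theta(\log m)$ and $k\leq\log_\beta m$.

\emph{Upper bound.} Let $\beta$ be a prime power. We may assume $\epsilon<\frac12$, and we put
\[\gamma:=\frac{\epsilon\theta}5,\qquad h:=(\theta-4\gamma)k\tau,\qquad u:=\lceil\sqrt k\rceil.\]
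Before exposing $G$, label the vertices as evenly as possible by the nonzero vectors of $\mathbb F_\beta^{k-1}$. Since $m\leq(\theta-5\gamma)k\tau\beta^{k-1}$, each label is used at most $h$ times.

A \emph{circuit} is a minimal set of vertices whose labels, counted with multiplicity, are linearly dependent. Circuits have between $2$ and $k$ vertices, and every $k$-set contains one. A circuit is \emph{long} if it has at least $(\theta-\gamma)k$ vertices and \emph{short} otherwise. The \emph{facets} of a circuit $Z$ are the sets $Z\setminus\{x\}$ with $x\in Z$. We use two facts.

$(i)$ For an $s$-set $S$, there are at most $hb^s$ vertices $w\notin S$ such that $S\cup\{w\}$ is a circuit. This is because the label of $w$ must be a combination of the labels of $S$ with all coefficients nonzero. Hence the set $F(S)$ of such vertices lying in $f(S)$ satisfies $\mathbb E\#F(S)\leq h$.

$(ii)$ If $Z$ is a circuit and $w\notin Z$, then $S\cup\{w\}$ is a circuit for at most $\beta$ facets $S$ of $Z$. Indeed, the linear relations on $Z$ form a one-dimensional space, so the label of $w$ has at most $\beta$ representations in terms of the labels of $Z$. The facet $Z\setminus\{x\}$ requires a representation whose only zero coefficient is at $x$.

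\emph{Step 1 (Long circuits).} The value $\#F(S)$ need not be close to its mean for all $S$ at once, so we show that overloaded sets can be avoided. Given a family ${\cal Z}$ of stable long circuits, call a set \emph{heavy} if it is a facet of more than $h+\gamma k\tau$ members of ${\cal Z}$. We claim that w.h.p.
\begin{equation}\label{peel}
\text{every nonempty ${\cal Z}$ has a member with fewer than $\gamma k$ heavy facets.}
\end{equation}

Suppose that ${\cal Z}$ is a counterexample, and let $J$ be a large integer constant. Start at some $Z_0\in{\cal Z}$ and make $Ju$ exchanges of the following kind. From the current circuit $Z$, remove a vertex $x\in Z\cap Z_0$ for which $Z\setminus\{x\}$ is heavy, and add a vertex $w\notin Z\cup Z_0$ so that the result is in ${\cal Z}$. This is possible, because the conditions $x\in Z_0$ and $w\notin Z\cup Z_0$ each rule out at most $Ju+1=o(k)$ choices.

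Let $Z_i$ be the circuit reached after $iu$ exchanges and let $U=Z_1\cup\cdots\cup Z_J$. Then
\begin{equation}\label{apart}
\#(Z_i\setminus Z_j)\geq u\ \text{ for }i\neq j,\qquad\#(U\setminus Z_i)\leq Ju.
\end{equation}
Choose $n:=\lceil\gamma k\rceil$ heavy facets of each of $Z_1,\ldots,Z_J$, and let $X$ be the sum of $\#(F(S)\setminus U)$ over the $Jn$ chosen facets $S$. We have
\begin{equation}\label{big}
X\geq Jn(h+\gamma k\tau-Ju-1)\geq(1+\gamma)Jnh.
\end{equation}

Now fix any circuits $Z_1,\ldots,Z_J$ obeying~(\ref{apart}) and any $n$ facets of each, without reference to $G$. Since $\#U\leq2k$, there are at most $m^{2k}4^{2kJ}\leq m^{3k}$ such choices. Write $X=\sum_{w\notin U}X_w$, where $X_w$ counts the chosen facets $S$ with $w\in F(S)$. The variable $X_w$ depends only on the edges from $w$ to $U$, so these variables are independent. By $(i)$, $\mathbb EX\leq Jnh$.

By $(ii)$, $X_w$ is a sum of at most $\beta J$ indicators of events $\{w\in f(S)\}$, at most $\beta$ from each circuit. If $X_w>\beta$, then two of these events occur for facets $S,S'$ of different circuits. Since $\#(S'\setminus S)\geq u-1$, it follows that
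\[\mathbb P(X_w>\beta)\leq\beta Jq^{u-1}\,\mathbb EX_w.\]
Put $\lambda=\gamma/(4\beta)$. Using $e^x\leq1+x+x^2$ for $0\leq x\leq1$ and $q^u\to0$, we get
\begin{align*}
\mathbb Ee^{\lambda X_w}&\leq1+\lambda\left(1+\frac\gamma4\right)\mathbb EX_w+e^{\lambda\beta J}\,\mathbb P(X_w>\beta)\\
&\leq\exp\left(\lambda\left(1+\frac\gamma2\right)\mathbb EX_w\right).
\end{align*}
So~(\ref{big}) has probability at most $\exp(-\lambda\gamma Jnh/2)$. As $nh=\Omega(k\log m)$, this is at most $m^{-4k}$ for $J$ large. A union bound proves~(\ref{peel}).

Assume~(\ref{peel}) and start with the family of all stable long circuits. Repeatedly pick a member with fewer than $\gamma k$ facets that are heavy for the current family, divide one unit of weight equally among its other facets, and delete it. Each share is at most $1/((\theta-2\gamma)k)$. A set $S$ is not heavy when it first receives weight, so it receives at most $(\theta-3\gamma)k\tau$ shares in all. Thus
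\begin{equation}\label{load}
\text{every set $S$ receives total weight at most }\frac{\theta-3\gamma}{\theta-2\gamma}\,\tau\leq(1-\gamma)\tau.
\end{equation}

\emph{Step 2 (Short circuits).} For an $s$-set $S$ with $u<s\leq k$, let $B(S)$ be the set of $w\in f(S)$ that form a circuit together with some $(s-u)$-subset of $S$. By $(i)$, $\#B(S)$ is binomial with mean at most $\binom suq^uh$. So by~(\ref{conc}), w.h.p.\ all these sets satisfy
\begin{equation}\label{list}
\#B(S)\leq2\binom suq^uh+2k\log m.
\end{equation}
From now on, fix a graph $G$ for which~(\ref{peel}) and~(\ref{list}) hold.

Let ${\cal D}$ be the family of stable $k$-sets that contain a short circuit. For $D\in{\cal D}$, fix such a circuit $Z$, of size $z$ say, and a vertex $y\in Z$. Let ${\cal S}(D)$ consist of the $\binom{k-z}u$ sets obtained by adding $u$ vertices of $D\setminus Z$ to $Z\setminus\{y\}$. Then $y\in B(S)$ for every $S\in{\cal S}(D)$. Moreover $\binom{k-z}u\geq2^u$, and $z+u\leq(\theta-\frac\gamma2)k$ gives
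\[\frac{\binom{z-1+u}uq^u}{\binom{k-z}u}\leq\left(\frac{q(z+u)}{k-z-u}\right)^u\leq\left(\frac{q(\theta-\gamma/2)}{1-\theta}\right)^u\leq\left(1-\frac\gamma2\right)^u.\]
Therefore~(\ref{list}) implies
\begin{equation}\label{many}
\sum_{S\in{\cal S}(D)}\frac\tau{\#B(S)}\geq\frac1{2k(1-\gamma/2)^u+2^{1-u}k\log m}\geq k^3.
\end{equation}

\emph{Step 3 (The conflict map).} Give each set $S$ a supply of $\tau$ slots. An \emph{assignment} puts nonnegative weights on the pairs $(Z,\sigma)$, where $Z$ is a stable long circuit and $\sigma$ is a slot of a facet of $Z$. Each circuit must have total weight one, and each slot must have total weight, or \emph{load}, $x_\sigma\leq1$. Define
\[\Phi:=\sum_{D\in{\cal D}}\;\prod_{S\in{\cal S}(D)}\;\prod_{\sigma\text{ a slot of }S}\left(1-\frac{1-x_\sigma}{\#B(S)}\right).\]
This is a multilinear polynomial in the loads with nonnegative coefficients. Dividing the weights of Step~1 equally among slots gives an assignment with $\Phi\leq m^ke^{-\gamma k^3}<1$, by~(\ref{load}) and~(\ref{many}).

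We make the weights integral by pipage rounding~\cite{ag}. Among the assignments with $\Phi<1$, take one with the fewest weights in $(0,1)$, and suppose that there is such a weight. The corresponding pairs form a bipartite graph in which no circuit has degree one. This graph therefore contains a cycle, or a path joining two slots of degree one. Add $\xi$ and $-\xi$ alternately along it.

The totals at circuits do not change. Neither do the loads, except at the two ends of a path, where they change by $\xi$ and $-\xi$. The load at such an end equals the weight of its path edge, so we have an assignment on the whole interval of $\xi$ in which the weights stay in $[0,1]$. On this interval $\Phi$ is a polynomial in $\xi$ of degree at most two, and its coefficient of $\xi^2$ is nonpositive. Hence one endpoint has $\Phi<1$ and fewer fractional weights, a contradiction.

We have thus matched each stable long circuit $Z$ to its own slot of a facet $S$, and we put the vertex of $Z\setminus S$ in that slot. Fill each remaining slot of each set $S$ with an independent uniform element of $B(S)$, whenever $B(S)$ is defined and nonempty. Let ${\cal T}(S)$ be the set of vertices in the slots of $S$. No set containing a long circuit is nice, and the expected number of nice members of ${\cal D}$ is at most $\Phi<1$. Since every $k$-set contains a circuit, some outcome has no nice $k$-set. This proves $(b)$.

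\emph{Lower bound.} Now let $p$ be arbitrary, and let $\kappa$ be the constant in Lemma~\ref{lem_tr} at the end of this section. Since $k\beta^{k-1}=\frac\beta{\beta-1}M_k$, both $(a)$ and $(c)$ follow if we show that $N_m\geq k$ w.h.p.\ whenever
\[\frac{k\beta^{k-1}\tau}m\leq c'\quad\text{ for a constant }c'<\kappa.\]
Fix $c\in(c',\kappa)$, take $t$ and $\eta$ from Lemma~\ref{lem_tr}, and put $K=k+t\leq(1-c_0)L$. Assume~(\ref{nbhd}) and consider any conflict map.

We count stable sets one vertex at a time using~(\ref{nbhd}). Uniformly in $j$, the number of stable $j$-sets (for $j\leq K$) and the number of stable $K$-sets containing a given stable $(j+1)$-set (for $j<K$) are, respectively,
\[\frac{1+o(1)}{j!}\prod_{0\leq i<j}(mq^i)\qquad\text{and}\qquad\frac{1+o(1)}{(K-j-1)!}\prod_{j<i<K}(mq^i).\]
Let $D$ be a uniformly chosen stable $K$-set. The expected number of violations of size $j+1$ inside $D$ is then at most
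\[(1+o(1))\frac{K\tau}m\binom{K-1}jb^j\leq(c'+o(1))\,\beta^t\binom{K-1}j\theta^j(1-\theta)^{K-1-j}.\]
By Markov's inequality, $D$ contains more than $c\beta^t$ violations with probability at most $c'/c+o(1)$. By the concentration of the binomial distribution, $D$ contains a violation of size less than $(\theta-\eta)K$ with probability $o(1)$. Choose $D$ for which neither happens. Lemma~\ref{lem_tr} gives at most $t$ vertices meeting all the violations in $D$. Deleting them leaves a nice set of size at least $k$.~$\qed$

\subsection*{Transversals of Large Sets}
Suppose that each of $n$ sets occupies a fraction $1-1/\beta$ of a ground set. The greedy algorithm finds $t$ points meeting all of them if $n<\beta^t$. We need to gain a constant factor over this bound. After taking complements, the question concerns covering designs with large blocks. For these, Sch\"onheim's recursion~\cite{sch} is the standard lower bound and finite geometries give the standard examples~\cite{gkp}. Projective spaces are also extremal in the related work of Frankl and F\"uredi~\cite{ff} on $t$-wise intersecting hypergraphs. We use a recursion of Sch\"onheim's type, preceded by a random restriction that removes negative correlations. This makes the argument work for all real $\beta$ and makes the case of equality rigid.

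\begin{Lemma}\label{lem_tr}
For every real $\beta>1$ there is a constant $\kappa\geq\frac\beta{\beta-1}$, with strict inequality if $\beta$ is not a prime power, that has the following property. For each $0<c<\kappa$ there exist an integer $t\geq1$ and $\eta>0$ such that, if $D$ is a nonempty finite set and $T_1,\ldots,T_n\subseteq D$ satisfy
\[n\leq c\beta^t\quad\text{ and }\quad\#T_i\geq\left(1-\frac1\beta-\eta\right)\#D\ \text{ for all }i,\]
then some set of at most $t$ elements meets every $T_i$.
\end{Lemma}

It is convenient to work with the dual objects.

\begin{Definition}
For $s\geq0$, an \emph{$s$-system} of size $n\geq1$ is a random subset $A$ of an $n$-element ground set such that $\mathbb P(i\in A)=1/\beta$ for every $i$, and any $s$ values of $A$, not necessarily distinct, have a common element. Here a \emph{value} is a set taken with positive probability, and the second condition is void if $s=0$. The system is \emph{positive} if $\mathbb P(i,j\in A)\geq\beta^{-2}$ for all $i\neq j$.
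\end{Definition}

If $W$ is a value of an $s$-system $A$ with $s\geq1$, then the \emph{restriction} $A\cap W$ is an $(s-1)$-system on $W$, and it is positive if $A$ is. We also take limits. Any sequence of laws of random subsets of ground sets of bounded size has a convergent subsequence. Each value of the limit is eventually a value along that subsequence, so the intersection property passes to the limit.

\vspace{0.1in}
\emph{Proof of Lemma~\ref{lem_tr}}: Put $n_s:=1+\beta+\cdots+\beta^s$. Let $\Delta=0$ if $\beta$ is a prime power and $\Delta=\lfloor n_3\rfloor+1-n_3>0$ otherwise, and set
\[\kappa:=\frac\beta{\beta-1}+\frac\Delta{\beta^3}.\]
Suppose that no pair $(t,\eta)$ works for some $c>0$. We show that $c\geq\kappa$.

\emph{Step 1 (Reduction to positive systems).} Fix $t$. In a counterexample for $(t,\eta)$, choose $x\in D$ uniformly and put $A=\{i:x\notin T_i\}$. Any $t$ values of $A$ have a common element, and $\mathbb P(i\in A)\leq1/\beta+\eta$. Take a limit as $\eta\to0$, and then add elements to $A$ at random to make each marginal exactly $1/\beta$. This gives a $t$-system $A$ of size at most $c\beta^t$.

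Now fix $s\geq1$ and let $t\to\infty$. Let $W$ be the intersection of $t-s$ independent copies of $A$. Then $\mathbb E\#W\leq c\beta^s$, so
\[\mathbb P(\#W>c\beta^s)\leq\frac{c\beta^s}{\lfloor c\beta^s\rfloor+1},\]
which is a constant less than one. The probability that $W$ contains a pair $i\neq j$ with $\mathbb P(i,j\in A)<(1-t^{-1/2})\beta^{-2}$ is at most
\[c^2\beta^{2s}(1-t^{-1/2})^{t-s}\longrightarrow0.\]
So for large $t$, some outcome $W$ has size at most $c\beta^s$ and contains no such pair. For this fixed $W$, the random set $A\cap W$ is an $s$-system. Passing to a limit, we conclude that
\begin{equation}\label{exist}
\text{for every $s\geq1$ there is a positive $s$-system of size at most $c\beta^s$.}
\end{equation}

\emph{Step 2 (The recursion).} Suppose that every value of a positive system of size $n$ has at least $a$ elements, and put $X=\#A$. Positivity gives
\[\mathbb E[X(n-X)]=\sum_{i\neq j}\mathbb P(i\in A,\;j\notin A)\leq n(n-1)\frac1\beta\left(1-\frac1\beta\right),\]
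and hence
\begin{equation}\label{rec}
0\leq\mathbb E[(X-a)(n-X)]\leq n\left(1-\frac1\beta\right)\left(\frac{n-1}\beta-a\right).
\end{equation}
Thus $n\geq\beta a+1$. Each value of a positive $s$-system carries a positive $(s-1)$-system. So by induction, every positive $s$-system has size at least $n_s$.

Call a positive $s$-system with $s\geq1$ \emph{tight} if its size is exactly $n_s$. In that case~(\ref{rec}) with $a=n_{s-1}$ forces $X\in\{n_{s-1},n_s\}$. Since $\mathbb EX=n_{s-1}+1/\beta$, a tight system therefore satisfies
\begin{equation}\label{tight}
\mathbb P(X=n_s)=\beta^{-s-1}=1-\mathbb P(X=n_{s-1}).
\end{equation}

\emph{Step 3 (The case of equality).} We claim that a tight $3$-system $A$ exists only if $\beta$ is a prime power. Call the values of $A$ other than the ground set \emph{planes}, and call the intersection of two distinct planes a \emph{line}. By~(\ref{tight}), planes have $n_2$ points, so the restriction to a plane is a tight $2$-system. Applying~(\ref{tight}) to it, we see that lines have $n_1=\beta+1$ points and that each plane has probability $\beta^{-3}-\beta^{-4}$. The restriction to a line $\ell$ is then a tight $1$-system. So $\mathbb P(A\supseteq\ell)=\beta^{-2}$, and a plane that contains two points of $\ell$ contains all of $\ell$.

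Since $\mathbb P(i,j\in A)\geq\beta^{-2}>\beta^{-3}$, any two points lie in at least two planes, and hence on a line. This line is unique, because any line through both points is contained in both of these planes. In particular lines exist, so $\beta\geq2$ is an integer. Each plane has $\beta^2+\beta+1$ points and contains the line through any two of them, so it is a projective plane of order $\beta$. The number of planes through a line is
\[\frac{\beta^{-2}-\beta^{-4}}{\beta^{-3}-\beta^{-4}}=\beta+1.\]
They are disjoint outside that line, so they cover $n_1+(\beta+1)\beta^2=n_3$ points. Thus any three points lie in a plane.

We now apply the Veblen--Young theorem (see~\cite{br}), which states the following. Suppose that any two points lie on a unique line, every line has at least three points, and there are two disjoint lines. Suppose also that a line meeting two sides of a triangle away from their common vertex meets the third side. Then the points and lines form a projective space over a division ring.

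The triangle condition holds here because each triangle lies in a projective plane. To find disjoint lines, take a line $\ell$ in a plane $\Pi$, and the line joining a point of $\Pi\setminus\ell$ to a point outside $\Pi$. Since lines have $\beta+1$ points, the division ring has $\beta$ elements. So $\beta$ is a prime power, as claimed.

By Steps 2 and 3, every positive $3$-system has size at least $n_3+\Delta$. The recursion $n\geq\beta a+1$ then shows that, for $s\geq3$, every positive $s$-system has size at least $n_s+\beta^{s-3}\Delta$. By~(\ref{exist}), we have $c\beta^s\geq n_s+\beta^{s-3}\Delta$. Dividing by $\beta^s$ and letting $s\to\infty$ gives $c\geq\kappa$.~$\qed$

\end{document}
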